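\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\m{\mathfrak{m}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the stable computation of root polynomials and minimal bases of matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Van Dooren showed how to obtain a minimal basis and a maximal set of root polynomials from the staircase form of a pencil in cubic time, and left numerical stability open. We give a randomized algorithm for this task that is stable in the mixed forward--backward sense. For a staircase pencil with $n$ columns it returns, with probability at least $1-\theta$, vectors within relative distance $\eps$ of an exact minimal basis and an exact maximal set of one pencil. That pencil has the same staircase structure as the input and lies within relative distance $\eps$ of it. The algorithm uses floating point numbers with $O(\log(n/(\eps\theta)))$ bits, assuming no overflow or underflow, and $O(n^{2.81})$ operations if products are formed by Strassen's method. No condition number enters the bounds. We also prove that back substitution without refinement is unstable for this problem, and that no algorithm with real output in the working precision is backward stable in the strict sense.
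\end{abstract}

\textbf{Keywords:} Root polynomial, minimal basis, matrix pencil, staircase form, rounding error analysis, random perturbation, Newton polygon

\textbf{MSC:} 15A22, 65F15, 65G50, 68W20

\section{Introduction}

Two families of polynomial vectors describe the right structure of a pencil
\[ L(\la)=A+\la E\in\C[\la]^{m\times n} \]
at a point, which we take to be $0$. A \emph{minimal basis} of the null space \cite{For75} has the right minimal indices as its degrees, and a \emph{maximal set of root polynomials} \cite{DN} has the nonzero partial multiplicities as its orders. These integers are delivered by the staircase algorithm, which is backward stable \cite{vd79} and can be run in cubic time \cite{BVD}. Noferini and Van Dooren \cite{NV} showed that the vectors can be had in cubic time too, by a triangular reduction of the staircase form to block bidiagonal form. This reduction is not unitary, and they posed the stability of the resulting algorithm as an open problem \cite[Section 7]{NV}.

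The computation has since been extended to rational matrices \cite{NVrat,NVcompact}, and back substitution in the staircase form, which goes back at least to \cite{BV}, remains in use \cite{RSW}. We are not aware of a stability proof for any of these methods. Orthogonal factorizations of block Toeplitz matrices \cite{ZH} give small residuals. However, these matrices grow with the degree, and a perturbation of them need not come from a perturbation of the pencil.

This leads to the question we answer here: can the vectors be computed stably in cubic time, with no assumption on conditioning? We show that they can, if random bits are allowed. Our main result, Theorem \ref{thm:main}, says that with probability at least $1-\theta$ all the computed vectors are $\eps$-close to the exact vectors of a single staircase pencil that is $\eps$-close to the given one. It requires
\[ 4\log_2(1/\eps)+2\log_2(1/\theta)+O(\log n) \]
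bits of precision, in an arithmetic free of overflow and underflow. The cost is $O(n^3\log n)$ operations with ordinary matrix products and $O(n^{2.81})$ with Strassen's. With the latter the whole computation, staircase reduction included, is cubic (Corollary \ref{cor:main}).

Two negative results complement the theorem. Unrefined back substitution with $p$ bits can lose all but $O(\log p)$ of them on a well conditioned pencil of size $O(p)$ (Proposition \ref{prop:unstable}). Moreover, the small error in the vectors cannot be dispensed with. For $\eps\le n^{-5}$ and large $n$, a real floating point vector may need $\Omega(n\log(1/\eps))$ bits per coefficient to be an exact minimal basis of any $\eps$-close pencil (Theorem \ref{thm:lower}).

The algorithm perturbs the staircase form at random, evaluates the vectors at many points, and interpolates. Several of its ingredients have precedents. Cheung and Cucker \cite{CC} proved that randomly perturbed triangular systems are componentwise well conditioned. Our Lemma \ref{lem:random} is a version of their argument for finite perturbations, proved with fractional moments as in \cite{AM}. Perturbing on purpose to obtain a stable algorithm is the approach taken for diagonalization in \cite{Dav,BGKS}. Adapting the radius of a Cauchy integral to the coefficient sought is analysed by Bornemann \cite{Bor}. Imbach and Moroz \cite{IM} cover the plane by rings on each of which only some monomials of a given polynomial matter. We use such rings in the opposite direction, and have to find them without knowing the coefficients.

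Section \ref{sec:background} collects definitions and fixes the model of arithmetic. In Section \ref{sec:vectors} we single out a minimal basis and a maximal set of a staircase pencil. Section \ref{sec:values} shows how to compute their values, and Section \ref{sec:coefficients} recovers their coefficients and proves the main theorem. The negative results are in Section \ref{sec:numerics}, and Section \ref{sec:conclusions} lists what remains open.

\section{Background and definitions}\label{sec:background}

\subsection{Minimal bases, root polynomials and the staircase form}

A minimal basis of $L(\la)$ is a polynomial basis $N(\la)$ of its right null space over $\C(\la)$ with the least possible sum of column degrees. These degrees are the right minimal indices. Polynomial vectors $r_1,\dots,r_s$ are \emph{$0$-independent root polynomials} of orders $\ell_1,\dots,\ell_s\ge1$ if
\[ L(\la)r_i(\la)=\la^{\ell_i}w_i(\la),\qquad w_i\in\C[\la]^m,\quad w_i(0)\ne0, \]
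and $[N(0)\ r_1(0)\ \cdots\ r_s(0)]$ has full column rank. Such a set is \emph{complete} if no larger one exists. By \cite[Theorem 4.1]{DN}, a complete set, listed by decreasing order, is \emph{maximal} exactly when its orders are the nonzero partial multiplicities at $0$. The reader may take this as the definition.

\begin{definition}
Let $t_1\ge s_1\ge t_2\ge\dots\ge t_k\ge s_k\ge t_{k+1}=0$. A \emph{staircase pencil} with these sizes is a pencil
\begin{equation}\label{eq:stair}
L(\la)=\begin{bmatrix}\tilde A+\la\tilde E&\times\\0&A_r+\la E_r\end{bmatrix}
\end{equation}
with the following properties. The matrix $A_r$ has full column rank. The matrices $\tilde A$ and $\tilde E$ consist of $s_i\times t_j$ blocks, with $A_{i,j}=0$ for $j\le i$ and $E_{i,j}=0$ for $j<i$. Finally,
\[ E_{i,i}=\begin{bmatrix}0&\hat E_i\end{bmatrix},\qquad A_{i,i+1}=\begin{bmatrix}\hat A_i\\0\end{bmatrix}, \]
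where $\hat E_i$ and $\hat A_i$ are invertible and upper triangular, of orders $s_i$ and $t_{i+1}$.
\end{definition}

\begin{theorem}[\cite{vd79,BVD}]\label{thm:stair}
Every pencil is unitarily equivalent to a staircase pencil. A staircase pencil has $t_i-s_i$ right minimal indices equal to $i-1$ and $s_i-t_{i+1}$ partial multiplicities at $0$ equal to $i$, for $i=1,\dots,k$. It has no other right minimal indices or nonzero partial multiplicities at $0$.
\end{theorem}

\subsection{Measuring the errors}

We write $\|L\|=\|[A\ E]\|_F$ and use the Euclidean norm for vectors. The coefficients of a polynomial vector $x(\la)=\sum_i x^{[i]}\la^i$ can differ in size by factors exponential in $n$. An error that is small against the largest of them may therefore wipe out the eigenvector $x(0)$. For this reason we ask for accuracy under every scaling of the variable.

\begin{definition}
For $\rho>0$ let $\m_\rho(x)=\max_i\|x^{[i]}\|\rho^i$. The relative error of $\hat x$ with respect to $x\ne0$ is
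\[ \err(\hat x,x)=\sup_{\rho>0}\frac{\m_\rho(\hat x-x)}{\m_\rho(x)}. \]
\end{definition}

This measures the errors against the Newton polygon of $x$, as in \cite{IM}. The choice $\rho=1$ gives the usual normwise error. The limits $\rho\to0$ and $\rho\to\infty$ show that $\err$ also bounds the relative errors in $x(0)$ and in the leading coefficient. The value of $\err$ is unchanged if both vectors are multiplied by a unitary matrix, or both are reversed by $x(\la)\mapsto\la^dx(1/\la)$.

\subsection{The model of arithmetic}

We use binary floating point numbers with $p$-bit significands, rounding to nearest, and no overflow or underflow. Thus $u=2^{-p}$ is the unit roundoff, and a complex operation has relative error $O(u)$. Drawing $p$ random bits counts as one operation. So does producing a root of unity or a power $2^t$ with relative error $O(u)$; we need only $O(n\log n)$ of these. The letter $C$ stands for absolute constants.

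Two standard facts will be used. The FFT of length $H$, a power of two, has normwise relative error $O(u\log H)$ \cite[Theorem 24.2]{Hig}. Two $s\times s$ matrices, with $s$ a power of two and $Cs^4u\le1$, can be multiplied in $O(s^\omega)$ operations with
\begin{equation}\label{eq:mm}
\|\fl(XY)-XY\|_{\max}\le Cs^4u\,\|X\|_{\max}\|Y\|_{\max},
\end{equation}
where $\|\cdot\|_{\max}$ is the largest modulus of an entry. Here $\omega=3$ for the ordinary product and $\omega=\log_27$ for Strassen's method \cite[Theorem 23.2]{Hig}. (Each level of Strassen's recursion multiplies the error constant by at most $12+O(u)$ and adds $O(s)$, so the exponent $4$ also covers the higher order terms.)

\section{Normalized vectors of a staircase pencil}\label{sec:vectors}

Let $L$ be as in \eqref{eq:stair}, and let $\tilde n=\sum_it_i\le n$. In block column $i$ we call the first $t_i-s_i$ columns \emph{free}, the next $t_{i+1}$ \emph{inner}, and the last $s_i-t_{i+1}$ \emph{terminal}. A column $j$ that is not free contains one diagonal entry of $\hat E_i$. We denote the row of that entry by $\row(j)$, and set
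\[ e_{jq}=\tilde E_{\row(j),q},\qquad a_{jq}=\tilde A_{\row(j),q}\qquad(1\le q\le\tilde n). \]
Every row of $\tilde A+\la\tilde E$ arises in this way exactly once.

To describe the zero pattern, we define $g(j)$ for a column $j$ of block $i$ as follows:
\begin{itemize}
\item if $j$ is free, $g(j)$ is the first column of block $i+1$;
\item if $j$ is the $l$th inner column, $g(j)$ is the $l$th column of block $i+1$;
\item if $j$ is terminal, $g(j)$ is the first column of block $i+2$.
\end{itemize}
When the block named does not exist, $g(j)=\tilde n+1$. The function $g$ is nondecreasing and $g(j)>j$. The only entries that may be nonzero are $e_{jq}$ with $q\ge j$ and $a_{jq}$ with $q\ge g(j)$. We call them \emph{admissible}; there are at most $n^2$ of them. Since $g$ maps the inner columns of block $i$ bijectively onto the columns of block $i+1$, it has an inverse there, which we denote by $\phi$.

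Let $b$ be a free or terminal column in block $\ell$, and put $d=d_b=\ell-1$. We define $y=y^{(b)}\in\C[\mu]^{\tilde n}$ by setting $y_b=1$, and $y_j=0$ if $j>b$ or if $j\ne b$ is free. The other entries are given, for decreasing $j$, by
\begin{equation}\label{eq:rec}
y_j(\mu)=-\frac1{e_{jj}}\Big(\sum_{q>j}e_{jq}\,y_q(\mu)+\mu\sum_{q\ge g(j)}a_{jq}\,y_q(\mu)\Big).
\end{equation}
The second sum involves only blocks after that of $j$. By induction, the entries of $y$ in block $i\le\ell$ have degree at most $\ell-i$. Hence
\[ x^{(b)}(\la)=\begin{bmatrix}\la^{d}\,y^{(b)}(1/\la)\\0\end{bmatrix}\in\C[\la]^n \]
is a polynomial vector, of degree exactly $d$ because its $b$th entry is $\la^d$. We call the $x^{(b)}$ the \emph{normalized vectors} of $L$. There are $\sum_\ell(t_\ell-t_{\ell+1})=t_1$ of them, and
\begin{equation}\label{eq:count}
\sum_b(d_b+1)=\sum_\ell\ell\,(t_\ell-t_{\ell+1})=\tilde n.
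\end{equation}
The next result is essentially the construction of \cite[Section 5]{NV}, stated without passing through the bidiagonal form.

\begin{proposition}\label{prop:vectors}
The last nonzero entry of $x^{(b)}(0)$ is in position $\phi^{d}(b)$, and it is a product of $d$ factors $-a_{j,g(j)}/e_{jj}$ with $j$ inner. The vectors $x^{(b)}$ with $b$ free form a minimal basis of $L$. Those with $b$ terminal form a maximal set of root polynomials at $0$, and
\begin{equation}\label{eq:residual}
L(\la)x^{(b)}(\la)=\la^{\ell}e_{bb}\,\mathbf e_{\row(b)},
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector.
\end{proposition}

\begin{proof}
The entry of $(\tilde E+\mu\tilde A)y$ in $\row(j)$ vanishes for $j<b$ by \eqref{eq:rec}, and for $j>b$ because it involves only zero entries of $y$. If $b$ is terminal, the entry in $\row(b)$ is $e_{bb}$. Substituting $\mu=1/\la$ gives $Lx^{(b)}=0$ for $b$ free, and \eqref{eq:residual} for $b$ terminal.

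Let $v_i$ be the coefficient of $\mu^{\ell-i}$ in block $i$ of $y$. Then $x^{(b)}(0)$ is $v_1$ followed by zeros, and the last nonzero entry of $v_\ell$ is the $1$ in column $b$. For $i<\ell$, the free entries of $v_i$ vanish and $E_{i,i}v_i+A_{i,i+1}v_{i+1}=0$. Suppose that the last nonzero entry of $v_{i+1}$ is in column $q$. Since $\hat E_i$ and $\hat A_i$ are upper triangular, that of $v_i$ is in column $j=\phi(q)$, and it is $-a_{jq}/e_{jj}$ times the former. This proves the first claim.

If $\phi^d(b)=\phi^{d'}(b')$ with $d\le d'$, then $b=\phi^{d'-d}(b')$. As $b$ is not inner, $d=d'$ and $b=b'$. The $t_1$ vectors $x^{(b)}(0)$ are therefore linearly independent. In particular the null vectors are independent over $\C(\la)$. By Theorem \ref{thm:stair} their degrees are the right minimal indices, so they form a minimal basis. The other vectors are $0$-independent root polynomials, and they form a complete set because $\dim\ker A=t_1$. Their orders are the nonzero partial multiplicities, so the set is maximal.
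\end{proof}

\begin{remark}
We shall compare the output with the normalized vectors of a nearby pencil, and not just with some maximal set. The weaker statement would say little. A root polynomial $r$ of order $\ell\ge2$ stays one when multiplied by $1+c\la^{\ell-1}$ and truncated to degree $\ell-1$, and for large $c$ the result is close to $(1+c\la^{\ell-1})r(0)$. Condition \eqref{eq:residual} and the prescribed free entries remove this freedom.
\end{remark}

\section{Evaluating the null vectors and root polynomials}\label{sec:values}

When \eqref{eq:rec} is run on coefficients, each entry of the pencil is used many times, with a different rounding error each time. Section \ref{sec:example} shows that this can be fatal. When it is run for a numerical value of $\mu$, each entry is used once, so the result is exact for a nearby pencil. That pencil depends on $\mu$ and $b$, and we use a random perturbation to make the dependence harmless.

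From now on $n\ge2$ and $0<\eps,\theta<1$. We let $\delta$ be the power of two with
\[ \frac{\eps}{32n}<\delta\le\frac{\eps}{16n}, \]
and we assume that
\begin{equation}\label{eq:precision}
u\le c_0\,\eps^4\theta^2n^{-17}
\end{equation}
for a sufficiently small absolute constant $c_0>0$.

\subsection{A random perturbation of the staircase form}\label{sec:perturb}

If $\tilde A+\la\tilde E$ has no rows, the normalized vectors are unit vectors and there is nothing to compute. Otherwise we proceed in three steps.
\begin{enumerate}
\item Scale $L$ by a power of two, so that the largest absolute value of a real or imaginary part of an admissible entry lies in $[1/4,1/2)$. This does not change the normalized vectors.
\item Replace by $\delta$ each admissible entry whose real and imaginary parts are both less than $\delta$ in absolute value.
\item Multiply the admissible entries other than the $e_{jj}$ by independent random variables $z_1,\dots,z_M$, each uniform on $[1-\delta,1+\delta]$. Here $M\le n^2$.
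\end{enumerate}
We call the result $L'$. Its admissible entries have moduli in $[\delta/2,1]$, so it is a staircase pencil with the same sizes as $L$. Steps 2 and 3 move each admissible entry by at most $4\delta$, and thus
\begin{equation}\label{eq:back}
\|L'-L\|\le4n\delta\le\eps\|L\|.
\end{equation}
The algorithm draws only the leading bits of the $z_i$, and stores the entries of $L'$ with relative errors $O(u)$.

We write $y^{(b)}(\mu;z)$ to show the dependence on the multipliers, which may now be any complex numbers. A polynomial is \emph{multiaffine} if it has degree at most one in each variable. In \eqref{eq:rec}, each term contains one multiplier from $\row(j)$, and the $y_q$ with $q>j$ involve only multipliers from later rows. Hence every scalar coefficient of $y^{(b)}$ is multiaffine in $z$.

\begin{lemma}\label{lem:random}
Let $f\in\C[z_1,\dots,z_M]$ be multiaffine, let $z$ be distributed as above, and let $\gamma>0$ and $0<\eta\le1$. With probability at least $1-4M\sqrt{\gamma/(\delta\eta)}$,
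\[ |f(z+h)-f(z)|\le\eta|f(z)|\qquad\text{for all }h\in\C^M\text{ with }\|h\|_\infty\le\gamma. \]
\end{lemma}

\begin{proof}
We may assume that $f\ne0$, so that $f(z)\ne0$ almost surely, and that $2M\sqrt{\gamma/\delta}\le1$. For complex $\alpha\ne0$ and $\beta$,
\[ \mathbb E\,|\alpha z_i+\beta|^{-1/2}\le|\alpha|^{-1/2}\frac1{2\delta}\int_{-\delta}^{\delta}|t|^{-1/2}\,dt=2\delta^{-1/2}|\alpha|^{-1/2}. \]
For $S\subseteq\{1,\dots,M\}$ let $\partial_Sf$ be the mixed derivative in the variables indexed by $S$; it does not depend on these variables. Fix the other variables so that $\partial_Sf\ne0$. Integrating over those in $S$ one at a time bounds the conditional expectation of $|f|^{-1/2}$ by $(2\delta^{-1/2})^{|S|}|\partial_Sf|^{-1/2}$. It follows that
\[ \mathbb E\,|\partial_Sf(z)/f(z)|^{1/2}\le(2\delta^{-1/2})^{|S|}. \]
By Taylor's formula $|f(z+h)-f(z)|\le X|f(z)|$, where $X=\sum_{S\ne\emptyset}\gamma^{|S|}|\partial_Sf(z)/f(z)|$. The square root is subadditive, so
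\[ \mathbb E\,X^{1/2}\le\big(1+2\sqrt{\gamma/\delta}\big)^M-1\le4M\sqrt{\gamma/\delta}. \]
Markov's inequality now bounds the probability that $X>\eta$.
\end{proof}

\subsection{Many evaluations at once}

Fast products satisfy only the normwise bound \eqref{eq:mm}. To keep their backward errors inside the staircase pattern, we apply them only to blocks that lie entirely within it.

\begin{lemma}\label{lem:batch}
For $K$ pairs $(b,\mu)$, with each $\mu$ known to relative error $O(u)$, the values $y^{(b)}(\mu;z)$ can be computed in $O((K+n)n^{\omega-1})$ operations. Each computed value is exactly $y^{(b)}(\mu;z+h)$ for some $h\in\C^M$, depending on the pair, with $\|h\|_\infty\le Cn^4u/\delta$.
\end{lemma}

\begin{proof}
Let $n'$ be the least power of two with $n'\ge\tilde n$. Regard $(e_{jq})_{q>j}$ and $(a_{jq})$ as $n'\times n'$ matrices, with zeros in the free rows and in the padding. Put $g(j)=j+1$ for $j>\tilde n$. The two matrices are supported on $\{(j,q):q>j\}$ and $\{(j,q):q\ge g(j)\}$. Let $\mathcal P$ be either set. It lies strictly above the diagonal, and it is closed under decreasing $j$ and increasing $q$.

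Partition $\mathcal P$ into its maximal dyadic squares. The parent of such a square of side $s$ meets both $\mathcal P$ and its complement. In the grid of squares of side $2s$, each antidiagonal has at most one square with this property: if a square meets $\mathcal P$, those strictly above it and to its right lie in $\mathcal P$. So the partition has at most $4n'/s$ squares of side $s$. Each square $I\times J$ in it has $\max I<\min J$.

We fill an $n'\times K$ matrix $Y$, one column per pair, from the last row upwards. Entries prescribed to be $0$ or $1$, and the zero padding, are simply set. As soon as the rows in $J$ are complete, we multiply the block $I\times J$ by the $s\times K$ matrix $Y_J$ of these rows. To do so we omit the zero columns of $Y_J$, scale the others by powers of two so that their largest moduli lie in $[1/2,2]$, form at most $\lceil K/s\rceil$ square products, and undo the scaling. When row $j$ is reached, all squares meeting it have been treated. We add their contributions to obtain the two sums in \eqref{eq:rec}, and finish \eqref{eq:rec} by scalar operations. Since $\omega>2$, the cost is
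\[ \sum_{s=1,2,4,\dots,n'/2}\frac{4n'}{s}\,O\big((K+n)s^{\omega-1}\big)=O\big((K+n)n^{\omega-1}\big). \]

Now fix a computed column $\hat y$ of $Y$, a row $j$ in which \eqref{eq:rec} is used, and a square $I\times J$ with $j\in I$ and $\hat y_J\ne0$. Choose $q\in J$ with $|\hat y_q|$ largest. By \eqref{eq:mm}, the contribution of this square to row $j$ has error at most $Cs^4u|\hat y_q|$. The entry in position $(j,q)$ is admissible, and it is a multiplier times a number of modulus at least $\delta$. The error is thus reproduced exactly by changing that multiplier by at most $Cs^4u/\delta$. The remaining errors come from storing $L'$ and $\mu$, adding the contributions, multiplying by $\mu$ and dividing by $e_{jj}$. They multiply the terms of \eqref{eq:rec} by factors $1+O(nu)$, which we also absorb in the multipliers. Each multiplier occurs in only one term of one row, so these changes are compatible and define $h$.
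\end{proof}

\begin{proposition}\label{prop:values}
There is an event of probability at least $1-\theta$, depending only on $z$, on which the following holds for all $b$ and all $\mu\ne0$. If $y=y^{(b)}(\,\cdot\,;z)$, then any value computed for the pair $(b,\mu)$ by Lemma \ref{lem:batch} differs from $y(\mu)$ by at most $\delta^2\m_{|\mu|}(y)$ in norm.
\end{proposition}

\begin{proof}
By \eqref{eq:count}, the vectors $y^{(b)}$ have at most $n^2$ scalar coefficients in all. Apply Lemma \ref{lem:random} to each of them, with
\[ \eta=\frac{\delta^2}{n},\qquad\gamma=\frac{\delta^3\theta^2}{16n^9}. \]
The probability of at least one failure is at most $4n^4\sqrt{\gamma/(\delta\eta)}=\theta$. By \eqref{eq:precision}, the vector $h$ of Lemma \ref{lem:batch} satisfies $\|h\|_\infty\le\gamma$. If there is no failure, then
\[ \|y^{(b)}(\mu;z+h)-y(\mu)\|\le\eta\sum_{i=0}^{d}\|y^{[i]}\|\,|\mu|^i\le n\eta\,\m_{|\mu|}(y).\qedhere \]
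\end{proof}

Because one event serves for all $\mu$, we may choose the evaluation points in the light of values already computed.

\section{Recovering the coefficients}\label{sec:coefficients}

\subsection{Interpolation on adaptively chosen circles}\label{sec:interp}

Let $y=y^{(b)}$ be one of the vectors of $L'$, and let $d=d_b$. If $d=0$, one evaluation at $\mu=1$ gives $y$. Suppose then that $d\ge1$. An FFT on the circle $|\mu|=2^t$ resolves only the terms that are nearly dominant there, so several circles are needed. We find them by bisection in $t$. Put
\[ T_i(t)=\|y^{[i]}\|\,2^{it},\qquad T(t)=\max_iT_i(t),\qquad B=\log_2(1/\delta),\qquad R=4nB. \]

\begin{lemma}\label{lem:range}
We have $T_0(-R)=T(-R)$ and $T_d(R)=T(R)$.
\end{lemma}

\begin{proof}
Each step of \eqref{eq:rec} multiplies the sum of the moduli of all coefficients found so far by at most $1+2/\delta\le\delta^{-2}$. Hence $\|y^{[i]}\|\le\delta^{-2n}$ for all $i$. On the other hand $\|y^{[0]}\|\ge1$, and $\|y^{[d]}\|\ge(\delta/2)^d\ge\delta^{2n}$ by Proposition \ref{prop:vectors}. Both claims follow from $2^R=\delta^{-4n}$.
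\end{proof}

A \emph{node} $(\sigma,\tau;\alpha,\beta)$ consists of real numbers $\sigma<\tau$ and integers $0\le\alpha\le\beta\le d$. It records that term $\alpha$ is nearly dominant at $t=\sigma$, and term $\beta$ at $t=\tau$. The node is \emph{active} if $(\beta-\alpha)(\tau-\sigma)>B$. We start from the active node $(-R,R;0,d)$, of depth $0$. In each round we treat all active nodes of the current depth as follows.
\begin{enumerate}
\item Set $t=(\sigma+\tau)/2$. Let $H$ be the least power of two with $H\ge7(\beta-\alpha)$, and let $\zeta=\exp(2\pi\mathrm i/H)$.
\item Obtain approximations $\tilde y_q$ to $y(2^t\zeta^q)$ for $0\le q<H$, and compute by the FFT
\[ c_i=\frac1H\sum_{q=0}^{H-1}\zeta^{-iq}\,\tilde y_q\qquad(\alpha\le i\le\beta). \]
\item Choose $j\in[\alpha,\beta]$ for which the computed norm of $c_j$ is largest. Create the children $(\sigma,t;\alpha,j)$ and $(t,\tau;j,\beta)$.
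\item For each child that is not active, output $\hat y^{[i]}=2^{-it}c_i$ for all $i$ in its range of indices.
\end{enumerate}
If an index is output more than once, any of its values may be kept. Under \eqref{eq:precision}, the numbers $t$ and $it$ are exactly representable.

\begin{lemma}\label{lem:interp}
The procedure outputs all $d+1$ coefficients in at most $D=\lceil\log_2(8n^2)\rceil$ rounds, using at most $14d$ values of $y$ per round. If every value used on a circle $|\mu|=2^t$ has error at most $\delta^2T(t)$, then $\err(\hat y,y)\le16\delta$.
\end{lemma}

\begin{proof}
A node of depth $l$ has $\tau-\sigma=8nB/2^l$, so no node of depth $D$ is active. The index ranges of the inactive nodes then cover $[0,d]$. At each depth the differences $\beta-\alpha$ sum to at most $d$, and an active node has $H<14(\beta-\alpha)$. This proves the first claim.

Let $\kappa_l=1-8l\delta^2$, which is at least $1/2$ for $l\le D$. We show by induction that every node of depth $l$ satisfies
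\begin{equation}\label{eq:invariant}
T_\alpha(\sigma)\ge\kappa_lT(\sigma),\qquad T_\beta(\tau)\ge\kappa_lT(\tau).
\end{equation}
For $l=0$ this is Lemma \ref{lem:range}. Take an active node satisfying \eqref{eq:invariant}, and let $\Delta=(\tau-\sigma)/2$. Since $T_i(t)=2^{i\Delta}T_i(\sigma)=2^{-i\Delta}T_i(\tau)$, we have
\begin{equation}\label{eq:decay}
\begin{aligned}
T_i(t)&\le\kappa_l^{-1}2^{-(\alpha-i)\Delta}\,T_\alpha(t)&&\text{for }i\le\alpha,\\
T_i(t)&\le\kappa_l^{-1}2^{-(i-\beta)\Delta}\,T_\beta(t)&&\text{for }i\ge\beta.
\end{aligned}
\end{equation}

With exact values and exact arithmetic, $c_i$ would be the sum of $2^{i't}y^{[i']}$ over all $i'\equiv i\pmod H$. Each such $i'\ne i$ is at distance at least $6(\beta-\alpha)$ from $[\alpha,\beta]$, and $6(\beta-\alpha)\Delta>3B$ because the node is active. By \eqref{eq:decay}, these terms contribute at most $2d\delta^3T(t)\le\delta^2T(t)$. The errors in the values contribute at most $\delta^2T(t)$. The values have norm at most $(n+1)T(t)$, so rounding in the FFT contributes $O(un\log n)T(t)\le\delta^2T(t)$. The computed vectors therefore satisfy
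\begin{equation}\label{eq:ci}
\|c_i-2^{it}y^{[i]}\|\le3\delta^2T(t)\qquad(\alpha\le i\le\beta).
\end{equation}
Their computed norms differ from $T_i(t)$ by at most $4\delta^2T(t)$. By \eqref{eq:decay}, the largest $T_i(t)$ with $\alpha\le i\le\beta$ is at least $\kappa_lT(t)$. Hence $T_j(t)\ge\kappa_{l+1}T(t)$, and both children satisfy \eqref{eq:invariant}.

Now let $(\sigma',\tau';\alpha',\beta')$ be a child that is not active, so that $t$ is $\sigma'$ or $\tau'$. If $t=\tau'$, then \eqref{eq:invariant} gives $T_{\beta'}(t)\ge T(t)/2$ and
\[ \frac{T_{\alpha'}(t)}{T_{\beta'}(t)}=2^{-(\beta'-\alpha')(\tau'-\sigma')}\,\frac{T_{\alpha'}(\sigma')}{T_{\beta'}(\sigma')}\ge\frac\delta2. \]
The case $t=\sigma'$ is symmetric. In both cases $T_{\alpha'}(t)$ and $T_{\beta'}(t)$ are at least $\delta T(t)/4$. Let $\alpha'\le i\le\beta'$ and $s\in\mathbb R$. Using $T(s)\ge T_{\beta'}(s)$ if $s\ge t$, and $T(s)\ge T_{\alpha'}(s)$ if $s\le t$, we find
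\[ T(s)\ge\frac\delta4\,2^{i(s-t)}T(t). \]
Together with \eqref{eq:ci}, and allowing for the rounding in step 4, this yields
\[ \|\hat y^{[i]}-y^{[i]}\|\,2^{is}\le4\delta^2\,2^{i(s-t)}T(t)\le16\delta\,T(s). \]
As $s$ is arbitrary and every index $i$ is covered, the proof is complete.
\end{proof}

\subsection{Stability of the complete algorithm}

The algorithm first perturbs $L$ as in Section \ref{sec:perturb}. It then runs the procedure of Section \ref{sec:interp} for all $b$ side by side, computing all the values needed in one round by a single application of Lemma \ref{lem:batch}. Finally it reverses each $\hat y^{(b)}$ and pads it with zeros to obtain $\hat x^{(b)}$.

\begin{theorem}\label{thm:main}
Let $L$ be an $m\times n$ staircase pencil with floating point entries, $n\ge2$, and let $0<\eps,\theta<1$. Suppose that $u\le c_0\eps^4\theta^2n^{-17}$ and that no overflow or underflow occurs. The algorithm performs $O(n^\omega\log n)$ operations, where $\omega=3$ for ordinary products and $\omega=\log_27$ for Strassen's. With probability at least $1-\theta$, there is a pencil $L'$ such that
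\begin{enumerate}
\item $L'$ is a staircase pencil with the same sizes as $L$, and $\|L'-L\|\le\eps\|L\|$;
\item the normalized vectors $x^{(b)}$ of $L'$, which form a minimal basis and a maximal set of root polynomials of $L'$ at $0$, satisfy
\[ \err(\hat x^{(b)},x^{(b)})\le\eps\qquad\text{for every free or terminal column }b. \]
\end{enumerate}
If $L$ is real, then $L'$ and the output can be taken real.
\end{theorem}

\begin{proof}
Take the pencil $L'$ of Section \ref{sec:perturb}, with the initial scaling undone. Item 1 follows from its construction and \eqref{eq:back}, and Proposition \ref{prop:vectors} applies to it. On the event of Proposition \ref{prop:values}, the hypothesis of Lemma \ref{lem:interp} holds for every $b$ with $d_b\ge1$, while the vectors with $d_b=0$ have relative error at most $\delta^2$. Since reversal preserves $\err$,
\[ \err(\hat x^{(b)},x^{(b)})\le16\delta\le\eps/2. \]
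In the real case $L'$ is real, and discarding the imaginary part of the output does not increase the error.

There are $O(\log n)$ rounds. By \eqref{eq:count}, each asks for at most $14n$ values in all. These cost $O(n^\omega)$ operations by Lemma \ref{lem:batch}, and the transforms of one round cost $O(n^2\log n)$.
\end{proof}

For a general pencil $L$, the staircase algorithm returns a staircase pencil $\hat L$ and a matrix $\hat V$. Its backward stability \cite{vd79,BVD} means that there are unitary $U$ and $V$ with
\begin{equation}\label{eq:stairerr}
\|U\hat LV^*-L\|\le\eps_0\|L\|,\qquad\|\hat V-V\|_2\le\eps_0.
\end{equation}
Here $\eps_0$ is bounded by a polynomial in $m+n$ times the sum of the unit roundoff and the relative tolerance used in the rank decisions. The version in \cite{BVD} takes $O((m+n)^3)$ operations.

\begin{corollary}\label{cor:main}
Let $L$ be any $m\times n$ pencil, and suppose that \eqref{eq:stairerr} holds with $\eps_0\le1$. Apply the algorithm to $\hat L$, under the assumptions of Theorem \ref{thm:main}, and multiply its output by $\hat V$. With probability at least $1-\theta$, the pencil $L''=UL'V^*$ satisfies
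\[ \|L''-L\|\le(\eps_0+2\eps)\|L\|, \]
the vectors $Vx^{(b)}$ form a minimal basis and a maximal set of root polynomials of $L''$ at $0$, and
\[ \err\big(\fl(\hat V\hat x^{(b)}),Vx^{(b)}\big)\le2\eps_0+3\eps\qquad\text{for all }b. \]
With the reduction of \cite{BVD} and Strassen's products in Lemma \ref{lem:batch}, the total cost is $O((m+n)^3)$.
\end{corollary}

\begin{proof}
The first bound follows from $\|\hat L\|\le2\|L\|$. Constant invertible transformations preserve minimal bases and maximal sets. If the products by $\hat V$ are formed in the ordinary way, each coefficient satisfies
\[ \|\fl(\hat V\hat x^{[i]})-Vx^{[i]}\|\le\|\hat x^{[i]}-x^{[i]}\|+(\eps_0+Cn^2u)\|\hat x^{[i]}\|. \]
The second bound follows because $Cn^2u\le\eps$ and $\m_\rho(\hat x)\le2\m_\rho(x)$. By \eqref{eq:count} there are at most $n$ such products, and they cost $O(n^3)$ operations.
\end{proof}

If $u_0$ is the roundoff of the hardware and $n\le1/u_0$, we may take $\eps=\theta=u_0$. Each significand then occupies a bounded number of machine words.

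\begin{remark}
In staircase coordinates the output can be given the exact algebraic properties as well. Overwrite the free entries of $\hat x^{(b)}$ by their known values, and the entries of $\hat x^{(b)}(0)$ beyond position $\phi^d(b)$ by zeros. Compute the entry of $\hat x^{(b)}(0)$ in that position from the product in Proposition \ref{prop:vectors}. The error stays below $\eps/2+O(nu)\le\eps$. The vectors $\hat x^{(b)}(0)$ are now linearly independent, and the matrix of computed null vectors contains $\diag(\la^{d_b})$. It is therefore column reduced and of full column rank at every point, so it is a minimal basis of its span \cite{For75}.
\end{remark}

\section{Numerical aspects}\label{sec:numerics}

Both results of this section concern $d\times(d+1)$ pencils, for which the signed maximal minors form a null vector. We need two elementary facts about minors. First, a minor of a bidiagonal matrix is either zero or, up to sign, a product of entries from distinct rows. The second is a perturbation bound.

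\begin{lemma}\label{lem:minors}
Suppose that all minors of $G\in\C^{d\times(d+1)}$ have modulus at most $\Gamma\ge1$. If each entry of $G$ is changed by at most $\alpha\le1/d^2$, then each maximal minor changes by at most $2d^2\alpha\Gamma$.
\end{lemma}

\begin{proof}
Expand the determinant of a sum in products of complementary minors. The change is at most $\Gamma\sum_{s\ge1}\binom ds^2s!\,\alpha^s\le\Gamma(\exp(d^2\alpha)-1)\le2d^2\alpha\Gamma$.
\end{proof}

\subsection{An example on which back substitution fails}\label{sec:example}

Multiplying out linear factors in a bad order is known to cause severe cancellation \cite{CR}. We build this effect into a pencil. Let $r\ge1$, $p=2r+1$, $d=5r+2$ and $n=d+1$. Let $\xi$ be the power of two with $1/(8p)<\xi\le1/(4p)$. Starting from $f_0=1$, define
\begin{equation}\label{eq:example}
f_j=\begin{cases}
\mu f_{j-1},&1\le j\le r,\\
\mu f_{j-1}+f_0,&j=r+1,\\
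(\mu+1)f_{j-1},&r+2\le j\le3r+1,\\
\mu f_{j-1}+\xi\mu f_r,&j=3r+2,\\
(\mu-1)f_{j-1},&3r+3\le j\le d.
\end{cases}
\end{equation}
Listed from the last to the first, these relations read $(E+\mu A)y=0$ with $y=[f_d\ \cdots\ f_0]^T$. Here $L=A+\la E$ is a $d\times n$ staircase pencil with $E_{i,i}=1$, $A_{i,i+1}=-1$, and all entries in $\{0,\pm1,-\xi\}$. Its recurrence \eqref{eq:rec} is \eqref{eq:example}.

For this pencil, the method of \cite[Section 4]{NV} seeks unit upper triangular $S$ and $T$ with
\[ L(\la)T=S\,(\la[I\ 0]-[0\ I]), \]
and the null vector is $T\,[1\ \la\ \cdots\ \la^d]^T$. The rows of $T$ are thus the coefficient lists of the $f_j$. Solving for $S$ and $T$ by back substitution amounts to running \eqref{eq:example} on coefficients. We consider this process without iterative refinement.

\begin{proposition}\label{prop:unstable}
Let $\hat x$ be the null vector of $L$ computed by back substitution in $p$-bit arithmetic. Let $L'$ be any pencil whose coefficients differ from those of $L$ by at most $n^{-3}/128$ in each entry, and let $x'$ be any vector in a minimal basis of $L'$. Then
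\[ \err(\hat x,x')\ge\frac1{40\,n^{5/2}},\qquad\text{although}\qquad u=2^{-(2n-1)/5}. \]
\end{proposition}

\begin{proof}
On the unit circle $\max(1,|\mu+1|)\max(1,|\mu-1|)\le2$. Since
\[ f_{3r+1}=(1+\mu^{r+1})(1+\mu)^{2r}, \]
the polynomials obtained with $\xi$ replaced by $0$ have integer coefficients of modulus at most $2\cdot4^r=2^p$. These are all floating point numbers. The parameter $\xi$ first enters in the coefficient $\binom{2r}r+\xi$ of $\mu^{r+1}$ in $f_{3r+2}$. The gap between $\binom{2r}r$ and the next floating point number exceeds $2^{-p}\binom{2r}r\ge1/(2p)\ge2\xi$. So this sum is rounded to $\binom{2r}r$, and every other operation is exact. Consequently
\[ \hat f_d=\mu(1+\mu^{r+1})(\mu^2-1)^{2r},\qquad f_d=\hat f_d+\xi\mu^{r+1}(\mu-1)^{2r}. \]
In particular $\hat f_d(-1)=0$ and $|f_d(-1)|=\xi4^r$.

The matrix $E+\mu A$ is bidiagonal apart from two entries, which have modulus at most $1$ for $|\mu|=1$. On that circle the minors of the bidiagonal part are bounded by $4^r$, so those of $E+\mu A$ are bounded by $4^{r+1}$. With a suitable overall sign, its vector of signed maximal minors is $y$. Let $y'$ be the corresponding vector for $L'$, and let $\alpha$ be the largest change in an entry of $A$ or $E$. Since $\xi>1/(4n)$, Lemma \ref{lem:minors} gives
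\begin{equation}\label{eq:cond}
\|y'(\mu)-y(\mu)\|_\infty\le16d^2\alpha\,4^r\le\xi4^r/2\qquad(|\mu|=1).
\end{equation}
Hence $\m_1(y')\le5\cdot4^r\sqrt n$, and the first entry of $y'(-1)$ has modulus at least $\xi4^r/2$.

If $\deg x'<d$, then $\err(\hat x,x')=\infty$. Otherwise the Kronecker form of $L'$ is a single $d\times(d+1)$ block, and the reversal of $x'$ is $cy'$ for a constant $c\ne0$. Evaluating the first entry at $-1$, we obtain
\[ \m_1(\hat y-cy')\ge\frac{|c|\,\xi4^r}{2n}\ge\frac{\xi}{10\,n^{3/2}}\,\m_1(cy')\ge\frac{\m_1(cy')}{40\,n^{5/2}}.\qedhere \]
\end{proof}

Since $\|y(1)\|_\infty\ge4^r$, the first inequality in \eqref{eq:cond} shows that the condition number of this null vector is polynomial in $n$. So back substitution is not even forward stable. IEEE double precision, $p=53$, corresponds to a $132\times133$ pencil.

\subsection{A note on strict backward stability}

One might hope that the computed vectors could themselves be exact for a nearby pencil. The next result rules this out for real output, whatever the algorithm.

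\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\eps\le1/(1280n^4)$. There is a real $(n-1)\times n$ pencil $L$, whose entries have at most $\log_2(1/\eps)$ significant bits, with the following property. If a pencil $L'$ with $\|L'-L\|\le\eps\|L\|$ has a minimal basis whose coefficients are real $p$-bit floating point numbers, then
\[ p\ge\frac{n-1}2\,\log_2\frac1{160\,n^4\eps}-2. \]
\end{theorem}

\begin{proof}
Put $d=n-1$ and number the coordinates from $0$ to $d$. Let $\tau$ be the power of two with $80n^4\eps\le\tau<160n^4\eps$, so that $\tau\le1/8$. Define $Q$ by $(Qv)_0=v_0$ and $(Qv)_j=v_j-v_0$ for $j\ge1$, and set
\[ G(\nu)=\nu[0\ I_d]-[I_d\ 0],\qquad L(\la)=\tau\,G\Big(\frac{\la+1}\tau\Big)Q. \]
The entries of $L$ have moduli in $\{0,1,\tau,1\pm\tau\}$, so they need at most $1+\log_2(1/\tau)$ bits. Also $\|L\|\le\sqrt{5n}$. On $|\nu|=1$ all minors of $G$ have modulus at most $1$. With a suitable overall sign, its signed maximal minors form the vector $w(\nu)=[\nu^d\ \cdots\ \nu\ 1]^T$.

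Let $G'(\nu)=\tau^{-1}L'(\tau\nu-1)Q^{-1}$, and let $w'$ be its vector of signed maximal minors. The columns of $Q^{-1}$ have norm at most $\sqrt n$. So on $|\nu|=1$ the entries of $G'-G$ have modulus at most
\[ 2\eps\|L\|\sqrt n/\tau\le5n\eps/\tau\le1/(16n^3). \]
By Lemma \ref{lem:minors} and Cauchy's estimate, every scalar coefficient of $w'-w$ has modulus at most $1/(8n)$. The $n\times n$ coefficient matrix $Z$ of $w'$ is thus within $1/8$ of a permutation matrix in the spectral norm, and $0<|\det Z|\le2^n$.

Let $W=Q^{-1}Z$, with columns $W_0,\dots,W_d$. The entries of $Q^{-1}w$ are $\nu^d$ and $\nu^d+\nu^{d-j}$ for $j\ge1$. Hence the entries of $W_d$ have modulus at least $3/4$, and all entries of $W$ have modulus at most $5/4$. The vector
\[ x(\la)=\tau^dQ^{-1}w'\Big(\frac{\la+1}\tau\Big)=\sum_{i=0}^dW_i\,\tau^{d-i}(\la+1)^i \]
is a null vector of $L'$. Since $\binom il\le\binom dl$, its coefficient matrix $X$ satisfies
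\begin{equation}\label{eq:X}
|X_{jl}|\ge\binom dl\Big(\frac34-\frac54\,\frac\tau{1-\tau}\Big)\ge\frac12,\qquad0<|\det X|\le2^n\tau^{dn/2}.
\end{equation}
The pencil $L'$ has normal rank $d$ because $w'\ne0$, and $x$ vanishes nowhere because $X$ is invertible. So the minimal bases of $L'$ are precisely the vectors $cx$ with $c\ne0$.

Suppose that $cX$ has real $p$-bit entries. They have modulus at least $|c|/2$, so they are integer multiples of one power of two that exceeds $|c|2^{-p-1}$. A nonsingular integer matrix has determinant of modulus at least $1$, whence $|\det X|\ge2^{-(p+1)n}$. Comparison with \eqref{eq:X} gives $p+2\ge(d/2)\log_2(1/\tau)$.
\end{proof}

Fix $n\ge4$ and any constant $C_n\ge1$, and take $\eps=C_n2^{-p}$ with $p$ large. The pencil $L$ then has $p$-bit entries, and the inequality of the theorem would give $p\ge\frac32p-O(1)$, which is false. Thus no algorithm with real $p$-bit output has backward error at most $C_nu$ for all $p$, even on $3\times4$ pencils.

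\section{Conclusions}\label{sec:conclusions}

We have shown that a minimal basis and a maximal set of root polynomials can be computed by a randomized algorithm that is mixed stable and, with Strassen's products, has cubic cost. It has three stages:
\begin{enumerate}
\item a unitary reduction to staircase form, which fixes the degrees and the orders;
\item a random perturbation inside the staircase pattern, after which, with high probability, the normalized vectors can be evaluated accurately on every circle;
\item interpolation on circles found by bisection, which recovers the coefficients from $O(n\log n)$ values.
\end{enumerate}
The degrees and orders are those selected by the rank decisions of the first stage, and we make no claim about those decisions. The exponents in \eqref{eq:precision} come from worst case estimates, which we have neither optimized nor tested numerically.

Three questions remain. We do not know whether the random perturbation can be avoided at the same cost and precision. Our bounds do not give relative accuracy to a coefficient lying far below the Newton polygon of its vector. Finally, each vector is accurate, but the normalized vectors may be nearly dependent, and it would be useful to have the same guarantee for an orthogonalized family.

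\end{document}
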